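\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On the topological equivalence of the primal and dual functions in triality theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract} Triality theorems compare the local extrema of $f=q_0+V\circ q$, where $V$ is convex and $q_0$, $q:\R^n\to\R^m$ are quadratic, with those of the canonical dual function $D$. Z\u{a}linescu proved the double-min and double-max dualities for twice differentiable $V$ at nondegenerate critical points, and asked whether they hold for all $V$ of Legendre type. We prove them for every proper lower semicontinuous convex $V$, provided the multiplier is unique. Our main theorem compares the functions themselves. If $r$ is the rank of $q'$ at the critical point, then $f$ minus $m-r$ squares and $D$ minus $n-r$ squares differ by a local homeomorphism that matches critical points if and only if both functions are locally finite and nearby multipliers are unique. For $m=n$ the number of squares is optimal in every corank.

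\section{Introduction}

The abstract of Gao and Wu's paper \cite{GW} announces:

``if the primal problem and its canonical dual have the same dimension, the triality theory holds strongly in the tri-duality form as it was originally proposed.''

\medskip

The delicate part of this statement consists of the ``double-max'' and ``double-min'' dualities. They say that corresponding critical points of the primal function $f$ and of the dual function $D$ are local maximizers together, and local minimizers together. Earlier versions had been refuted by Voisei and Z\u{a}linescu \cite{VZ}. In \cite{Z}, Z\u{a}linescu proved both dualities when the outer function $V$ is of Legendre type with a positive definite Hessian and the critical point of $f$ is nondegenerate. He left open whether Legendre type alone is enough.

The proofs in \cite{GW} and \cite{Z} compare the Hessians of $f$ and $D$. Our purpose is to compare the two functions on whole neighborhoods, without differentiability or nondegeneracy. Theorem \ref{main} gives a necessary and sufficient condition for the existence of a continuous change of variables $(x,v)\mapsto(\sigma,u)$ which matches the critical points and satisfies
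\[
f(x)-|v|^2=D(\sigma)-|u|^2 .
\]
Every $V$ of Legendre type meets this condition. Theorem \ref{holder} gives cases in which $|m-n|$ auxiliary variables suffice, and Proposition \ref{sharp} shows that in general their number cannot be reduced. We first answer the question from \cite{Z}, in a more general form, by an elementary argument.

\section{Preliminaries}

Let $q_i(x):=\frac12\ip{x}{A_ix}-\ip{b_i}{x}+c_i$ $(0\le i\le m)$ be quadratic functions on $\R^n$, with $A_i$ symmetric, and let $q:=(q_1,\dots,q_m)^T$. Let $V$ belong to the class $\Gamma$ of proper lower semicontinuous convex functions on $\R^m$, and let $V^*$ be its conjugate. The subclass of functions of Legendre type (essentially smooth and essentially strictly convex) is $\Gamma_{sc}$. Norms are Euclidean, and balls are centered at $0$. With the notation of \cite{Z},
\[
f:=q_0+V\circ q,\qquad L(x,\sigma):=q_0(x)+\ip{q(x)}{\sigma},\qquad \Xi(x,\sigma):=L(x,\sigma)-V^*(\sigma),
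\]
and $A(\sigma):=A_0+\sum_i\sigma_iA_i$, $b(\sigma):=b_0+\sum_i\sigma_ib_i$. When $\det A(\sigma)\ne0$ we put
\[
x(\sigma):=A(\sigma)^{-1}b(\sigma),\qquad D_L(\sigma):=L(x(\sigma),\sigma),\qquad D(\sigma):=D_L(\sigma)-V^*(\sigma).
\]
The sets $S_0$ and $S^-$ consist of the $\sigma\in\dom V^*$ with $\det A(\sigma)\neq0$ and $A(\sigma)\prec0$, respectively. We keep the values $f=+\infty$ and $D=-\infty$, and \emph{local extrema always refer to full neighborhoods}.

The convex set
\[
\Lambda(x):=\{\sigma\in\partial V(q(x))\mid A(\sigma)x=b(\sigma)\}
\]
is the set of \emph{multipliers} of $x$, and $(x,\sigma)$ is a \emph{critical pair} if $\sigma\in\Lambda(x)$. One has $f(x)=\sup_\sigma\Xi(x,\sigma)$, attained exactly on $\partial V(q(x))$. If $A(\sigma)\prec0$, then $x(\sigma)$ is the only maximizer of $L(\cdot,\sigma)$. For such $\sigma$ we therefore have
\begin{equation}\label{ineq}
D(\sigma)\le f(x(\sigma)),\qquad\quad \sigma\in\partial V(q(x))\ \Rightarrow\ f(x)\le D(\sigma),
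\end{equation}
and equality holds in either inequality only when the pair involved is critical.

Fix a critical pair $(\ox,\os)$ with $\os\in S^-$, and set
\[
B:=q'(\ox),\qquad r:=\operatorname{rank}B .
\]
Replace $q_0$, $q$ and $V$ by $L(\ox+\cdot,\os)-L(\ox,\os)$, $q(\ox+\cdot)-q(\ox)$ and $V(q(\ox)+\cdot)-V(q(\ox))-\ip{\cdot}{\os}$. This translates the variables of $\Xi$, $f$, $D$ and subtracts the same constant from all three. After a linear change of $x$ we reach the \emph{normalized} situation
\begin{equation}\label{norm}
\ox=0,\quad\os=0,\quad q_0(x)=-\tfrac12|x|^2,\quad q(0)=0,\quad V\ge V(0)=0,\quad V^*\ge V^*(0)=0 .
\end{equation}
In this situation
\begin{equation}\label{Dn}
D(\sigma)=-\tfrac12\ip{B^T\sigma}{A(\sigma)^{-1}B^T\sigma}-V^*(\sigma),\qquad
\Lambda(0)=\{\sigma\in\ker B^T\mid V^*(\sigma)=0\}.
\end{equation}

We use the following facts from \cite[Ths.~23.4, 24.4, 24.7]{R}. For $g\in\Gamma$, the set $\partial g(y)$ is nonempty and bounded exactly when $y\in\operatorname{int}(\dom g)$. On this interior $\partial g$ is locally bounded, and its graph is closed. In particular, if $\partial g(0)=\{0\}$, then $\partial g(y)\neq\emptyset$ for small $y$, and its elements tend to $0$ with $y$.

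A finite function $F$ is \emph{weakly convex} if $F+\frac\lambda2|\cdot|^2$ is convex for some $\lambda\ge 0$, and then $\partial F(z):=\partial(F+\frac\lambda2|\cdot|^2)(z)-\lambda z$. Suppose that (\ref{norm}) holds and $V$ is finite near $0$. Near $0$, $f$ is then the supremum of $\Xi(\cdot,\sigma)$ over a bounded set of $\sigma$, so it is weakly convex. The chain rule \cite[Th.~10.6]{RW} gives
\begin{equation}\label{chain}
\partial f(x)=\{\nabla_xL(x,\sigma)\mid\sigma\in\partial V(q(x))\}.
\end{equation}

\begin{lemma}\label{fin}
Assume that (\ref{norm}) holds, $\Lambda(0)=\{0\}$, and $f$ is finite near $0$. Then $V$ is finite near $0$. Moreover, if $x_j\to0$, $\sigma_j\in\partial V(q(x_j))$ and $\nabla_xL(x_j,\sigma_j)\to0$, then $\sigma_j\to0$.
\end{lemma}

Proof. If $0\notin\operatorname{int}(\dom V)$, there is $\nu\ne0$ with $\ip{y}{\nu}\le0$ on $\dom V$. Then $V^*(\nu)=0$. Also $\ip{q(\cdot)}{\nu}$ has a local maximum at $0$, so $B^T\nu=0$. Thus $\nu\in\Lambda(0)$, a contradiction. Consequently $(\sigma_j)$ is bounded, and its cluster points lie in $\Lambda(0)$. \eop

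We write $F\sim G$ if $F=G\circ\Phi$ for a homeomorphism $\Phi$ between neighborhoods of $0$ with $\Phi(0)=0$. By invariance of domain, a map between open sets of the same dimension is a homeomorphism onto an open set as soon as it is continuous and injective.

\section{Local extrema for $V\in\Gamma$}

\begin{proposition}\label{ext}
Let $V\in\Gamma$, $\os\in S^-$ and $\Lambda(\ox)=\{\os\}$.

\emph{(i)} $\ox$ is a (strict) local maximizer of $f$ if and only if $\os$ is a (strict) local maximizer of $D$.

\emph{(ii)} If $\ox$ is a local minimizer of $f$, then $r=n$. If $\os$ is a local minimizer of $D$, then $r=m$.

\emph{(iii)} If $m=n$, then $\ox$ is a (strict) local minimizer of $f$ if and only if $\os$ is a (strict) local minimizer of $D$.
\end{proposition}

Proof. Assume (\ref{norm}). A critical pair $(x,\sigma)$ with $\sigma$ small has $x=0$ if and only if $\sigma=0$. Hence the strict versions follow from the arguments below and the equality case of (\ref{ineq}).

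(i) If $f\le0$ near $0$, then $D(\sigma)\le f(x(\sigma))\le0$ for small $\sigma$. Conversely, let $D\le0$ near $0$. By (\ref{Dn}), a small $\sigma$ with $V^*(\sigma)=0$ satisfies $B^T\sigma=0$, so $\sigma=0$. The convex set $\partial V(0)=\{V^*=0\}$ is therefore $\{0\}$. For small $x$ there is thus a small $\sigma\in\partial V(q(x))$, and $f(x)\le D(\sigma)\le0$.

(ii) By (\ref{Dn}), $D(\sigma)<0$ for small nonzero $\sigma\in\ker B^T$. This proves the second assertion. For the first, suppose that $Bu=0$ with $u\ne0$. Take a closed ball $\Sigma$ on which $-\frac32I\preceq A(\sigma)\preceq-\frac12I$, and put
\[
\ell_t(\sigma):=\min_x\big[L(x,\sigma)+|x-tu|^2\big]\qquad(\sigma\in\Sigma).
\]
The value and the minimizer are smooth in $(t,\sigma)$. Let $\sigma_t$ maximize $\ell_t-V^*$ on $\Sigma$, and let $x_t$ be the corresponding minimizer. Since
\[
\ell_0(\sigma)=-\tfrac12\ip{B^T\sigma}{(A(\sigma)+2I)^{-1}B^T\sigma},
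\]
the only maximizer of $\ell_0-V^*$ is $0$. By upper semicontinuity, $\sigma_t\to0$ and $x_t\to0$ as $t\to0$. For small $t$ the point $\sigma_t$ is interior to $\Sigma$, and so $q(x_t)=\nabla\ell_t(\sigma_t)\in\partial V^*(\sigma_t)$. For small $t\neq0$ it follows that
\[
f(x_t)=\Xi(x_t,\sigma_t)\le\ell_t(\sigma_t)\le L(tu,\sigma_t)=\tfrac12t^2\ip{u}{A(\sigma_t)u}<0 .
\]
Hence $0$ is not a local minimizer of $f$.

(iii) By (ii) we may suppose that $B$ is invertible. Then $q$ and $x(\cdot)$ are local diffeomorphisms at $0$, with derivatives $B$ and $B^T$. If $D\ge0$ near $0$, the first inequality in (\ref{ineq}) gives $f\ge0$ near $0$. If $f\ge0$ near $0$, then $V(y)\ge\frac12|q^{-1}(y)|^2$ for small $y$, whence $\partial V^*(0)=\{0\}$. For small $\sigma$ there is then a small $x$ with $q(x)\in\partial V^*(\sigma)$, and $D(\sigma)\ge f(x)\ge0$. \eop

The hypothesis on $\Lambda(\ox)$ cannot be omitted.

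\begin{example}
Let $m=n=1$, $q_0(x):=-\frac12x^2$, $q(x):=x^2$ and $V(y):=a|y|$ with $a>0$. Then $f(x)=(a-\frac12)x^2$, while $D=0$ near $0$. At the critical pair $(0,0)$, assertion (i) fails for $a=1$ and assertion (iii) fails for $a=\frac14$.
\end{example}

\section{Auxiliary results}

The functions $f$ and $D$ are the maxima of $\Xi$ over the subspaces $x=\mathrm{const}$ and $\sigma=\mathrm{const}$. When $m=n$, the subspaces $x+s\sigma=\mathrm{const}$, $0<s<\infty$, join these two families. The next result follows the maximum along this path.

\begin{proposition}\label{flow}
Let $W\in\Gamma(\R^k)$ satisfy $W\ge W(0)=0$, with $W$ and $W^*$ finite near $0$. Let $\cL\in C^2(\R^k\times\R^k)$ have a bounded Lipschitz Hessian, and let $\nabla\cL(0,0)=0$. Assume that, for some $c>0$, one of the following holds:

\emph{(A)} $\cL(x,\sigma)=\ip{x}{\sigma}-h(x)$ with $\nabla^2h\succeq cI$;

\emph{(B)} $\ip{\nabla^2\cL(x,\sigma)(-sw,w)}{(-sw,w)}\le-c(1+s^2)|w|^2$ for all $x,\sigma,w$ and $s\ge0$.

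\noindent Put $\varphi(x):=\sup_\sigma[\cL(x,\sigma)-W(\sigma)]$ and $\psi(\sigma):=\max_x\cL(x,\sigma)-W(\sigma)$. Then $\varphi=\psi\circ\Phi$ for a homeomorphism $\Phi$ between neighborhoods of $0$ such that
\begin{equation}\label{hol}
C^{-1}|x-x'|^2\le|\Phi(x)-\Phi(x')|\le C|x-x'|^{1/2}.
\end{equation}
Moreover, $\Phi(x)=\sigma$ for all small $(x,\sigma)$ with $\nabla_x\cL(x,\sigma)=0$ and $\nabla_\sigma\cL(x,\sigma)\in\partial W(\sigma)$.
\end{proposition}

Proof. The letter $C$ denotes positive constants depending only on $\cL$ and $W$.

\emph{Step 1: a flow which preserves the value.} For $s>0$ let
\[
F(s,\zeta):=\max_\sigma\,[\cL(\zeta-s\sigma,\sigma)-W(\sigma)].
\]
The first term is strongly concave in $\sigma$, with modulus $\mu(s):=2s+cs^2$ in case (A) and $\mu(s):=c(1+s^2)$ in case (B). The unique maximizer $\sigma=\varsigma(s,\zeta)$ is characterized by
\begin{equation}\label{opt}
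\nabla_\sigma\cL(x,\sigma)-s\nabla_x\cL(x,\sigma)\in\partial W(\sigma),\qquad x:=\zeta-s\sigma .
\end{equation}
In particular $\varsigma(s,0)=0$.

Take two values of $\zeta$ for the same $s$, and denote differences by $\Delta$. Let $\left(\begin{smallmatrix}-a&\beta^T\\ \beta&\gamma\end{smallmatrix}\right)$ be the average of $\nabla^2\cL$ on the segment joining the two points $(x,\sigma)$. The monotonicity of $\partial W$ and the identity $\Delta x=\Delta\zeta-s\Delta\sigma$ give
\begin{equation}\label{mon}
\ip{(sa+\beta)\Delta\zeta}{\Delta\sigma}\ge\ip{(s^2a+2s\beta-\gamma)\Delta\sigma}{\Delta\sigma}\ge\mu(s)|\Delta\sigma|^2 .
\end{equation}
So $\varsigma(s,\cdot)$ is Lipschitz with constant $C(1+s)/\mu(s)$, which is at most $C/s$ for $s\ge1$. The map $\varsigma$ is continuous, since it is locally bounded and has a closed graph. Therefore
\begin{equation}\label{ode}
\dot\zeta(s)=\varsigma(s,\zeta(s))
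\end{equation}
has a unique solution on $(0,\infty)$ for each value of $\zeta(1)$. Its flow between two fixed positive times is bi-Lipschitz and fixes $0$.

The function $F$ is locally Lipschitz because $\varsigma$ is locally bounded. For $\sigma=\varsigma(s,\zeta)$ and small $\varepsilon$ of either sign, the competitor $\sigma$ gives $F(s+\varepsilon,\zeta+\varepsilon\sigma)\ge F(s,\zeta)$. Along a solution we thus have
\[
F(s+\varepsilon,\zeta(s+\varepsilon))\ge F(s,\zeta(s))+o(\varepsilon).
\]
The locally Lipschitz function $s\mapsto F(s,\zeta(s))$ has derivative $0$ wherever it is differentiable, so it is constant.

From now on we consider solutions with $\zeta(1)$ in a sufficiently small ball. For two distinct such solutions we put $e:=|\Delta\zeta(1)|$.

\emph{Step 2: the limit $s\to0$.} For $0\le s\le1$, concavity gives $\cL(\zeta-s\sigma,\sigma)\le\cL(\zeta,0)+C|\zeta||\sigma|$. Since $W^*\le1$ on some ball of radius $2\rho$, we have $W(\sigma)\ge2\rho|\sigma|-1$. Hence, for $\zeta$ in some ball $U_0$, only $|\sigma|\le1/\rho$ matters in the definition of $F$. It follows that $F$ extends continuously to $[0,1]\times U_0$ with $F(0,\cdot)=\varphi$, and that $|\varsigma|\le1/\rho$ on $(0,1]\times U_0$.

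Fix $s_0\le1$ so that $s_0/\rho$ is less than half the radius of $U_0$. For small $\zeta(1)$ the solution stays in $U_0$ on $(0,s_0]$ and has a limit $\zeta(0)$, with
\[
|\zeta(s)-\zeta(0)|\le s/\rho,\qquad \varphi(\zeta(0))=F(1,\zeta(1)).
\]
This bound and the continuity of the flow show that $\zeta(0)\to0$ as $\zeta(1)\to0$.

For $0<s\le1$ we have
\[
-C|\Delta\zeta|^2\le\ip{\Delta\sigma}{\Delta\zeta}\le\Big(\frac1{2s}+C\Big)|\Delta\zeta|^2 .
\]
In case (B) this follows from $|\Delta\sigma|\le C|\Delta\zeta|$. In case (A) we have $\beta=I$, so (\ref{mon}) yields both $|\Delta\sigma|\le\frac{1+Cs}{2s}|\Delta\zeta|$ and $\ip{\Delta\zeta}{\Delta\sigma}\ge-s\ip{a\Delta\zeta}{\Delta\sigma}$, which imply it. By integration,
\[
|\Delta\zeta(0)|\le Ce,\qquad e\le Cs^{-1/2}|\Delta\zeta(s)|\le Cs^{-1/2}\big(|\Delta\zeta(0)|+s\big)\quad(0<s\le s_0).
\]
Letting $s\to0$ shows that $\Delta\zeta(0)\neq0$. The choice $s=|\Delta\zeta(0)|$ then gives
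\begin{equation}\label{end0}
C^{-1}e^2\le|\Delta\zeta(0)|\le Ce .
\end{equation}

\emph{Step 3: the limit $s\to\infty$.} In both cases $\nabla^2_{xx}\cL\preceq-cI$. So $\cL(\cdot,\sigma)$ has a unique maximizer $\xi(\sigma)$, which is Lipschitz in $\sigma$, and $\xi(0)=0$. Put $t:=1/s$ and $\eta(t):=t\zeta(1/t)=\sigma+tx$. Equation (\ref{ode}) becomes $d\eta/dt=x$.

For $t\le1$ we have $|\sigma|\le C|\eta|$. Thus, for $\eta$ in some ball $U_1$, the point $\sigma$ stays in a compact subset of $\operatorname{int}(\dom W)$, and (\ref{opt}) gives
\[
cs|x-\xi(\sigma)|\le s|\nabla_x\cL(x,\sigma)|\le C+C|x-\xi(\sigma)| .
\]
For a small $t_0\le1$, all $t\le t_0$ and $\eta\in U_1$, we obtain in turn
\[
|x-\xi(\sigma)|\le Ct,\qquad|x|\le C,\qquad|\sigma-\eta|\le Ct,\qquad|x-\xi(\eta)|\le Ct .
\]
After decreasing $t_0$ we conclude, as in Step 2, that $\eta$ stays in $U_1$ on $(0,t_0]$ and has a limit $\eta(0)$, which tends to $0$ with $\zeta(1)$. Moreover,
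\begin{equation}\label{lim}
\big|(x,\sigma)-\big(\xi(\eta(0)),\eta(0)\big)\big|\le Ct .
\end{equation}
Since $W$ is continuous near $0$, it follows that $\psi(\eta(0))=F(1,\zeta(1))$.

Put $\theta:=|\Delta\eta(0)|$, which we may assume small. We have $|\frac{d}{dt}\Delta\eta|\le C|\Delta\eta|+Ct$. Gronwall's inequality, used in both directions, gives
\begin{equation}\label{gr}
|\Delta\eta(t)|\le C(\theta+t^2),\qquad\theta\le C(|\Delta\eta(t)|+t^2)\qquad(0<t\le t_0).
\end{equation}
Let $a_0:=-\nabla^2_{xx}\cL(\xi(\eta(0)),\eta(0))$, computed for the first solution, and let $\ip{w}{w'}_0:=\ip{a_0w}{w'}$. The associated norm $|\cdot|_0$ is uniformly equivalent to $|\cdot|$. For $t>0$ with $\theta\le t\le t_0$, (\ref{lim}) gives $\|a-a_0\|\le Ct$. Divide the first inequality of (\ref{mon}) by $s$ and use $|\Delta\sigma|\le C|\Delta\zeta|/s$. This yields
\[
\ip{\Delta\zeta}{\Delta\sigma}_0\ge s|\Delta\sigma|_0^2-Cs^{-2}|\Delta\zeta|_0^2 .
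\]
Together with $2\ip{\Delta\zeta}{\Delta\sigma}_0\le s|\Delta\sigma|_0^2+s^{-1}|\Delta\zeta|_0^2$, it implies
\[
-Cs^{-2}\le\frac{d}{ds}\log|\Delta\zeta|_0\le s^{-1}+Cs^{-2}.
\]
Integrating from $1/t_0$ to $1/t$, we find $C^{-1}te\le|\Delta\eta(t)|\le Ce$. By (\ref{gr}),
\[
e\le C(\theta/t+t),\qquad\theta\le C(e+t^2)\qquad(t>0,\ \theta\le t\le t_0).
\]
The first inequality forces $\theta>0$. Take $t=\sqrt\theta$ in the first and $t=\theta$ in the second. Since $\theta$ is small,
\begin{equation}\label{end1}
C^{-1}e^2\le|\Delta\eta(0)|\le Ce .
\end{equation}

\emph{Step 4: conclusion.} By (\ref{end0}) and (\ref{end1}), the maps $\zeta(1)\mapsto\zeta(0)$ and $\zeta(1)\mapsto\eta(0)$ are homeomorphisms between neighborhoods of $0$. The map $\Phi:\zeta(0)\mapsto\eta(0)$ satisfies $\psi\circ\Phi=\varphi$ and (\ref{hol}). If $(x,\sigma)$ is as in the last assertion, then $\zeta(s)=x+s\sigma$ solves (\ref{ode}) by (\ref{opt}), so $\Phi(x)=\sigma$. \eop

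We shall need a special case concerning Moreau envelopes. Let $F$ be finite, with $F+\frac\lambda2|\cdot|^2$ convex, on a neighborhood of a closed ball $\mathbb{B}$. Assume that $F(0)=0$ and $0\in\partial F(0)$. For $K>\lambda$ put
\[
F_K(z):=\min_{z'\in\mathbb{B}}\big[F(z')+\tfrac K2|z'-z|^2\big].
\]
The minimizer $p(z)$ is unique and continuous, $p(0)=0$, and $F_K$ is $C^1$ with $\nabla F_K(z)=K(z-p(z))$. For $z'\in\operatorname{int}\mathbb{B}$, convexity gives
\begin{equation}\label{prox}
z'=p(z)\iff K(z-z')\in\partial F(z').
\end{equation}

\begin{corollary}\label{mor}
One has $F\sim F_K$ by a homeomorphism fixing every small $z$ with $0\in\partial F(z)$.
\end{corollary}

Proof. Use case (A) with $h:=\frac K2|\cdot|^2$ and $W:=(F+h+\iota_{\mathbb{B}})^*$, where $\iota$ denotes the indicator function. Then $\varphi=F$ near $0$ and $\psi(Kz)=F_K(z)$. The required map is $\Phi/K$. \eop

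The next two lemmas allow us to split off a concave variable even when the maximum in that variable is not attained uniquely.

\begin{lemma}\label{stab}
Let $\Omega\subset\R^k$ be an open neighborhood of $0$, let $H\in C^1(\Omega)$, and let $O\subset\Omega\setminus\{0\}$ be an open set on which $\nabla H\ne0$. There is a continuous $\varepsilon:O\to(0,\infty)$ with the following property. If $H_1=H$ on $\Omega\setminus O$, $H_1$ is $C^1$ on $O$, and $|H_1-H|+|\nabla H_1-\nabla H|\le\varepsilon$ on $O$, then $H_1\sim H$ by a map which is the identity outside $O$.
\end{lemma}

Proof. Let $d(z):=\operatorname{dist}(z,\R^k\setminus O)$. A partition of unity gives a smooth vector field $X$ on $O$ with $\ip{\nabla H}{X}>0$ and $|X|\le\min\{1,d\}$. Its flow $\phi_t$ is complete in $O$, and $|\phi_t(z)-z|\le2d(z)$ for $|t|\le1$. Put
\[
\varepsilon:=\tfrac12\min\{H\circ\phi_1-H,\ H-H\circ\phi_{-1},\ \ip{\nabla H}{X}\}.
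\]
For $z\in O$ there is a unique $t(z)\in(-1,1)$ with $H(\phi_{t(z)}(z))=H_1(z)$, and it depends continuously on $z$. Extended by the identity, $z\mapsto\phi_{t(z)}(z)$ is continuous on $\Omega$. It is injective, because it preserves orbits and $H_1$ is strictly increasing along each orbit. \eop

\begin{lemma}\label{split}
Let $U\subset\R^n$ be an open ball. Let $G$ be $C^1$ on $U\times\{v\in\R^k\mid|v|<2\rho\}$ and concave in $v$. Assume that $g(x):=\sup_vG(x,v)$ is always attained at some $|v|\le\rho$, and that $g\in C^1(U)$. Let $Z:=\{\nabla g=0\}$. Assume also that the maximizer $v(x)$ is unique for $x\in Z$, that $0\in Z$, and that $v(0)=0$. Then $G\sim g(x)-|v|^2$ by a map sending $(x,v(x))$ to $(x,0)$ for all small $x\in Z$.
\end{lemma}

Proof. At a maximizer $v$, the function $g-G(\cdot,v)$ has a minimum at $x$. Hence
\begin{equation}\label{env}
G(x,v)=g(x)\ \Longrightarrow\ \nabla G(x,v)=(\nabla g(x),0).
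\end{equation}
Let $O:=U\setminus Z$. By concavity and (\ref{env}), $\nabla G\neq0$ on $O':=O\times\{|v|<2\rho\}$.

Fix a smooth $\chi$ with compact support in $\{|v|<2\rho\}$ and equal to $|v|^2$ for $|v|\le\rho$. Let $\delta$ be smooth and positive on $O$, zero on $Z$, and at most $\operatorname{dist}(\cdot,Z)$. Put
\[
G_1(x,v):=G(x,v)-\delta(x)\chi(v),\qquad g_1(x):=\max_{|v|\le\rho}G_1(x,v).
\]
The function $G_1$ is continuous. The last maximum is attained at a unique point $v_1(x)$ for every $x\in U$, so $v_1$ is continuous. On $O$ the function $g_1$ is $C^1$, and
\begin{gather*}
\nabla g_1(x)=\nabla_xG(x,v_1(x))-|v_1(x)|^2\nabla\delta(x),\\
0\le g(x)-G(x,v_1(x))\le g(x)-g_1(x)\le\rho^2\delta(x).
\end{gather*}

Let $E\subset O$ be compact. By (\ref{env}) and compactness, $\nabla_xG(x,v)-\nabla g(x)\to0$ as $g(x)-G(x,v)\to0$, uniformly for $x\in E$ and $|v|\le\rho$. So there is $\kappa_E\in(0,\operatorname{dist}(E,Z)]$, independent of $\delta$, with the following property. At each $x\in E$ where $\delta(x)+|\nabla\delta(x)|\le\kappa_E$, the smallness condition of Lemma \ref{stab} holds for $(g,g_1,O)$, and it holds for $(G,G_1,O')$ at all points $(x,v)$.

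Take a locally finite smooth partition of unity $(\chi_j)_{j\ge1}$ on $O$ with compact supports $E_j$. Set $\delta:=\sum_j2^{-j}\kappa_{E_j}\chi_j/\sup(\chi_j+|\nabla\chi_j|)$. Then $\delta(x)+|\nabla\delta(x)|\le\max\{\kappa_{E_j}\mid x\in E_j\}$. Lemma \ref{stab} now gives $G\sim G_1$ and $g\sim g_1$, by maps that fix the points with $x\in Z$.

Finally consider, for $|v|<\rho$, the map
\[
(x,v)\longmapsto\Big(x,\ \sqrt{g_1(x)-G_1(x,v)}\ \frac{v-v_1(x)}{|v-v_1(x)|}\Big),
\]
with value $(x,0)$ at $v=v_1(x)$. It is continuous. It is injective, because a concave function with a unique maximizer decreases strictly along each ray from that maximizer. Hence $G_1\sim g_1(x)-|v|^2$. \eop

\section{The change of variables for $\os\in S^-$}

A \emph{$(j,k)$-equivalence} at the critical pair $(\ox,\os)$ is a homeomorphism $\Phi$ from an open neighborhood of $(\ox,0)\in\R^n\times\R^j$ onto an open neighborhood of $(\os,0)\in\R^m\times\R^k$ such that
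\begin{gather}
\Phi(x,v)=(\sigma,u)\ \Longrightarrow\ f(x)-|v|^2=D(\sigma)-|u|^2,\label{E1}\\
\Phi(x,0)=(\sigma,0)\quad\text{for every critical pair $(x,\sigma)$ near $(\ox,\os)$.}\label{E2}
\end{gather}

\begin{theorem}\label{main}
Let $V\in\Gamma$, let $(\ox,\os)$ be a critical pair with $\os\in S^-$, and let $r:=\operatorname{rank}q'(\ox)$. The following assertions are equivalent:

\emph{(a)} $f$ is finite near $\ox$, $D$ is finite near $\os$, and each $x$ near $\ox$ has at most one multiplier;

\emph{(b)} there is an $(m-r,n-r)$-equivalence at $(\ox,\os)$;

\emph{(c)} there is a $(j,k)$-equivalence at $(\ox,\os)$ for some $j,k$.

\noindent They hold whenever $V\in\Gamma_{sc}$.
\end{theorem}

Proof. If $V\in\Gamma_{sc}$, then $\partial V$ and $\partial V^*$ are single-valued on the interiors of $\dom V$ and $\dom V^*$, and empty elsewhere. This gives (a). The implication (b)$\Rightarrow$(c) is trivial. For the other two we assume (\ref{norm}).

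(c)$\Rightarrow$(a). Since $f>-\infty$ and $D<+\infty$, (\ref{E1}) forces both functions to be finite near $0$. By (\ref{E2}), a small $x$ has at most one small multiplier. In particular, the convex set $\Lambda(0)$ is $\{0\}$. By Lemma \ref{fin}, all multipliers of a small $x$ are small, and (a) follows.

(a)$\Rightarrow$(b). By Lemma \ref{fin}, $V$ is finite near $0$, and so is $V^*$ by hypothesis.

\emph{Step 1: an enlarged problem.} Let $P$ and $R$ be the orthogonal projections onto $\ker B^T$ and $\ker B$. These spaces have dimensions $m-r$ and $n-r$. For $v\in\ker B^T$ and $\tau\in\ker B$ put
\[
\widetilde\Xi(x,v;\sigma,\tau):=\Xi(x,\sigma)-\tfrac12|v-P\sigma|^2-\tfrac12|\tau-Rx|^2 .
\]
This is the function $\Xi$ of the problem with data
\begin{gather*}
\widetilde q_0(x,v):=-\tfrac12(|x|^2+|Rx|^2+|v|^2),\qquad\widetilde q(x,v):=(q(x)+v,Rx),\\
\widetilde V^*(\sigma,\tau):=V^*(\sigma)+\tfrac12|P\sigma|^2+\tfrac12|\tau|^2 .
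\end{gather*}
Denote its primal and dual functions by $\widetilde f$ and $\widetilde D$. Stationarity in $v$ and $\tau$ shows that its critical pairs are exactly the pairs $((x,P\sigma),(\sigma,Rx))$ with $\sigma\in\Lambda(x)$. Both $\widetilde V^*$ and $\widetilde V$ are finite near $0$, the latter because $\widetilde V(y,z)\le V(y)+\frac12|z|^2$. The derivative of $\widetilde q$ at $0$ is $(x,v)\mapsto(Bx+v,Rx)$, which is invertible.

\emph{Step 2: $\widetilde f\sim\widetilde D$.} The function $h:=-\widetilde q_0\circ\widetilde q^{\,-1}$ is smooth near $0$, with $\nabla h(0)=0$ and $\nabla^2h(0)\succ0$. Let $h_2$ be its quadratic Taylor polynomial, and let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. Replace $h$ by
\begin{equation}\label{cut}
h_2+\chi(\cdot/\varepsilon)\,(h-h_2).
\end{equation}
This does not change $h$ near $0$. The new Hessian is Lipschitz and is everywhere within $O(\varepsilon)$ of $\nabla^2h(0)$.

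For small $\varepsilon$, case (A) of Proposition \ref{flow} applies with $W:=\widetilde V^*$. Near $0$ we have $\varphi\circ\widetilde q=\widetilde f$. We also have $\psi=\widetilde D$ near $0$, since $\widetilde q$ sends the maximizer of $\widetilde\Xi(\cdot\,;\sigma,\tau)$ to a stationary point of the concave function $\ip{\cdot}{(\sigma,\tau)}-h$. Hence $\widetilde f\sim\widetilde D$, by a map which satisfies (\ref{hol}) and sends $(x,P\sigma)$ to $(\sigma,Rx)$ for every small critical pair $(x,\sigma)$.

\emph{Step 3: $\widetilde D\sim D(\sigma)-|u|^2$.} We have $\Xi(x,\sigma)=D(\sigma)+\frac12\ip{x-x(\sigma)}{A(\sigma)(x-x(\sigma))}$. Maximizing $\widetilde\Xi$ in $(x,v)$ therefore gives
\[
\widetilde D(\sigma,\tau)=D(\sigma)-\tfrac12\ip{w}{M(\sigma)^{-1}w},\qquad w:=\tau-Rx(\sigma),
\]
where $M(\sigma):=I-RA(\sigma)^{-1}|_{\ker B}\succ0$. So $(\sigma,\tau)\mapsto(\sigma,(2M(\sigma))^{-1/2}w)$ is a local diffeomorphism with the required property. It sends $(\sigma,Rx(\sigma))$ to $(\sigma,0)$.

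\emph{Step 4: $\widetilde f\sim f(x)-|v|^2$.} The function
\[
\widetilde f(x,v)=\sup_\sigma\big[\Xi(x,\sigma)-\tfrac12|v-P\sigma|^2\big]
\]
is at most $f(x)$. It is concave in $v$, because the bracket is concave in $(v,\sigma)$. Both $f$ and $\widetilde f$ are weakly convex near $0$. Let $g:=f_K$ and $G:=\widetilde f_K$ be their envelopes, formed with the same $K$ and with balls of the same radius $2\rho'$.

Near $0$, either envelope can be written as $F_K(z)=\min_{|w|\le\rho'}[F(z+w)+\frac K2|w|^2]$. Hence, on some set $\{|x|<2\rho,\ |v|<2\rho\}$, the function $G$ is concave in $v$ and $G(x,v)\le g(x)$. We take $\rho<\rho'/2$ and check the remaining hypotheses of Lemma \ref{split}.

For small $x$, let $x'$ be the minimizer defining $g(x)$. By (\ref{prox}) and (\ref{chain}), there is $\sigma\in\partial V(q(x'))$ with $\nabla_xL(x',\sigma)=K(x-x')$. Lemma \ref{fin} shows that $\sigma\to0$ as $x\to0$. Thus $v:=P\sigma$ satisfies $|v|\le\rho$ for $x$ in a small ball $U$. Now $\widetilde f(x',v)=f(x')$, and $(\sigma,Rx')$ maximizes $\widetilde\Xi(x',v;\cdot)$. Formula (\ref{chain}) for the enlarged problem gives $(K(x-x'),0)\in\partial\widetilde f(x',v)$. By (\ref{prox}), the minimizer defining $G(x,v)$ is $(x',v)$. Therefore $G(x,v)=g(x)$.

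Next suppose that $\nabla g(x)=0$ and $G(x,v)=g(x)$. Then $\nabla G(x,v)=0$ by (\ref{env}), so $0\in\partial\widetilde f(x,v)$ by (\ref{prox}). By (\ref{chain}) and Step 1, $v=P\sigma$ with $\sigma\in\Lambda(x)$. By (a), this determines $v$, and $v=0$ when $x=0$.

Corollary \ref{mor} and Lemma \ref{split} now give
\[
f(x)-|v|^2\ \sim\ g(x)-|v|^2\ \sim\ G\ \sim\ \widetilde f .
\]
For a small critical pair $(x,\sigma)$, the composite map sends $(x,0)$ to $(x,P\sigma)$. Composing it with the maps of Steps 2 and 3 proves (b). \eop

Invariance of dimension requires $j-k=m-n$. In two cases the smallest such pair is attained.

\begin{theorem}\label{holder}
Let $(\ox,\os)$ be a critical pair with $\os\in S^-$, and let $f$ and $D$ be finite near $\ox$ and $\os$. Assume that $r=m$, or that $V^*$ is strongly convex near $\os$. Then there is an $((m-n)_+,(n-m)_+)$-equivalence $\Phi$ such that $\Phi$ and $\Phi^{-1}$ are H\"older continuous with exponent $\frac12$. In particular, $f=D\circ\Phi$ near $\ox$ if $m=n$.
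\end{theorem}

Proof. If $r=m$, then $\Lambda(\ox)=\{\os\}$ by (\ref{Dn}), so Lemma \ref{fin} applies. In the preceding proof we then have $\widetilde f=f$, and Steps 1--3 give the result.

Let $V^*$ be strongly convex near $\os$. If $m>n$, replace $q_0(x)$ by $q_0(x)-|v|^2$ with $v\in\R^{m-n}$. If $m<n$, append $n-m$ zero components to $q$ and replace $V^*(\sigma)$ by $V^*(\sigma)+|u|^2$. We may thus assume $m=n$ and (\ref{norm}). After an orthogonal change of $x$, given by the polar decomposition, $B$ is symmetric and positive semidefinite.

Choose $\mu>0$ and a closed ball $\Sigma$ on which $V^*-\frac\mu2|\cdot|^2$ is finite and convex. Then $W:=V^*-\frac\mu2|\cdot|^2+\iota_\Sigma$ satisfies the assumptions of Proposition \ref{flow}. The Hessian form of $L(x,\sigma)-\frac\mu2|\sigma|^2$ at the origin takes on $(-sw,w)$ the value
\[
-(s^2+\mu)|w|^2-2s\ip{Bw}{w}\le-(s^2+\mu)|w|^2\qquad(s\ge0).
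\]
The cut-off (\ref{cut}) therefore turns this function into an $\cL$ satisfying (B).

Near the origin $\cL-W=\Xi$. For small $x$, the maximizer defining $\varphi(x)$ is small by strong concavity. It is thus a local, hence global, maximizer of the concave function $\Xi(x,\cdot)$. So $\varphi=f$ near $0$, and in the same way $\psi=D$ near $0$. Proposition \ref{flow} completes the proof. \eop

The second hypothesis holds if $V\in\Gamma_{sc}$ and $\nabla V$ is $K$-Lipschitz near $q(\ox)$. Indeed, for $\sigma,\sigma'$ near $\os$, test the supremum defining $V^*(\sigma')$ at $\nabla V^*(\sigma)+(\sigma'-\sigma)/K$. This gives
\[
V^*(\sigma')\ge V^*(\sigma)+\ip{\nabla V^*(\sigma)}{\sigma'-\sigma}+\tfrac1{2K}|\sigma'-\sigma|^2 .
\]

At the cost of more variables, Theorem \ref{main} extends to all of $S_0$.

\begin{corollary}\label{indef}
Let $(\ox,\os)$ be a critical pair with $\os\in S_0$ which satisfies (a). Then $f(x)-|v|^2$, $v\in\R^m$, and $D(\sigma)+\ip{u}{A(\os)u}$, $u\in\R^n$, differ by a local homeomorphism sending $(\ox,0)$ to $(\os,0)$.
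\end{corollary}

Proof. Take $K>0$ with $KI\succ A(\os)$. The function $\Xi(x,\sigma)-\frac K2|x-\tau|^2$ belongs to the problem with data $q_0-\frac K2|x|^2$, $(q(x),Kx)$ and conjugate $V^*(\sigma)+\frac K2|\tau|^2$. This problem has primal function $f$ and rank $n$, and Theorem \ref{main} gives it an $(m,0)$-equivalence at $(\ox,(\os,\ox))$. Its dual function is
\[
D(\sigma)+\tfrac K2\ip{w}{A(\sigma)(KI-A(\sigma))^{-1}w},\qquad w:=\tau-x(\sigma).
\]
The matrix here is nonsingular, with the inertia of $A(\os)$. Near $\os$ it is therefore congruent to $A(\os)$ by a matrix depending smoothly on $\sigma$. \eop

We turn to the sharpness of the two theorems. First, the exponent $\frac12$ is best possible.

\begin{example}
Let $m=n=1$, $q_0(x):=-\frac12x^2$ and $q(x):=x$. For $V:=|\cdot|$ we have $f(x)=|x|-\frac12x^2$ and $D(\sigma)=\frac12\sigma^2$ near $0$. Hence $|\Phi(x)|=(2|x|-x^2)^{1/2}$. For $V:=\iota_{[-1,1]}$ the same formula holds for $\Phi^{-1}$.
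\end{example}

In the next two constructions we prescribe $V$ or $V^*$ only near $0$. This suffices: a function which is $C^1$ and strictly convex near $0$ becomes an element of $\Gamma_{sc}$ if, for small $\rho$, we add $(|y|-\rho)_+^2/(2\rho-|y|)$ on $\{|y|<2\rho\}$ and assign the value $+\infty$ elsewhere. The first construction shows that auxiliary variables may be needed for $m=n$ and $V\in\Gamma_{sc}$, even if (\ref{E2}) is dropped.

\begin{example}\label{chir}
Let $m=n=2$, $q_0(x):=-\frac12|x|^2$, $q(x):=(x_1,x_1x_2)$, and $V(y):=\frac12|y|^2+(y_2-y_1^6)_+^{3/2}$ near $0$. Then $f\not\sim D$.
\end{example}

Proof. Near $0$, $V$ is $C^1$ and equals $\max_{0\le a\le1}[\frac12|y|^2+a(y_2-y_1^6)-\frac4{27}a^3]$, so it is strongly convex there. For small $\sigma$ with $\sigma_2\le\sigma_1^6$ we have $\nabla V(\sigma)=\sigma$. Hence $V^*(\sigma)=\frac12|\sigma|^2$ and
\[
D(\sigma)=-\tfrac12\sigma_2^2\big(1-\sigma_1^2/(1-\sigma_2^2)\big)\le0 .
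\]
So $D\le0$ on a lower half-disc, and the small points $(\sigma_1,0)\ne0$ are local maximizers of $D$ with value $0$.

On the primal side, $f(x)=(x_1x_2-x_1^6)_+^{3/2}-\frac12(1-x_1^2)x_2^2$. For $x_2\ne0$ this has the sign of
\[
x_1x_2-x_1^6-\big(\tfrac12(1-x_1^2)\big)^{2/3}|x_2|^{4/3}.
\]
This expression is concave in $x_2$. It is negative if $x_1=0$, and it is positive at $x_2=x_1^3$ for small $x_1\ne0$. Thus $f$ takes positive values arbitrarily near $0$ on both sides of the horizontal axis. By concavity, no small zero of $f$ off that axis is a local maximizer.

Suppose that $f\circ\Psi=D$ on a small disc $N$, where $\Psi$ is a homeomorphism fixing $0$. Then $\Psi$ maps the horizontal diameter of $N$ onto an open interval of the horizontal axis. Take a disc $N'\subset\Psi(N)$ whose horizontal diameter lies in this interval. By connectedness, $\Psi^{-1}$ maps each open half of $N'$ into an open half of $N$. This must be the upper half both times, since $f$ is somewhere positive on each half of $N'$. So $\Psi^{-1}(N')$ is not a neighborhood of $0$, a contradiction. \eop

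For higher coranks we use some standard topology (see \cite{St,Mi}). Let $\mathcal K$ be a finite connected complex. A continuous family of homotopy equivalences of $\mathbb{S}^{j-1}$, parametrized by $\mathcal K$, defines by clutching a spherical fibration over the suspension of $\mathcal K$. Its Stiefel--Whitney classes $w_i$ $(i\ge1)$ depend only on the homotopy class of the family. They vanish for $i>j$ and for constant families, and they are the usual classes for linear families. They satisfy Whitney's product formula for joins. Since products of classes of positive degree vanish on a suspension, each $w_i$ is additive under joins.

\begin{proposition}\label{sharp}
For every $d\ge1$ there is a problem with $V\in\Gamma_{sc}$ and $m=n$, having a critical pair with $\os\in S^-$ and $n-r=d$, at which no $(k,k)$-equivalence with $k<d$ exists.
\end{proposition}

Proof. Example \ref{chir} settles $d=1$, so let $d\ge2$. Write $x=(X,z)$ and $\sigma=(T,\tau)$, where $X,T$ are $d\times d$ matrices and $z,\tau\in\R^d$. In this proof a star on a matrix denotes the transpose. Let $q_0(x):=-\frac12|x|^2$ and $q(X,z):=(X,Xz)$. At the origin $r=d^2=n-d$. The point $x(\sigma)=(X,z)$ is given by
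\begin{equation}\label{xs}
z=\frac{T^*\tau}{1-|\tau|^2},\qquad X=\Big(I+\frac{\tau\tau^*}{1-|\tau|^2}\Big)T .
\end{equation}
Near $0$ put $V^*:=D_L+(\kappa_+)^2$, where $\kappa(T,\tau):=|\tau|^2-(\det T)^2$. This is a $C^1$ function.

We check that it is strictly convex near $0$. For a direction $\dot\sigma=(\dot T,\dot\tau)\ne0$ let
\[
w:=q'(x(\sigma))^*\dot\sigma=(\dot T+\dot\tau z^*,\ X^*\dot\tau).
\]
The second derivative of $D_L$ in this direction is $-\ip{w}{A(\sigma)^{-1}w}\ge\frac12|w|^2$. Where $\kappa>0$, that of $\kappa^2$ is at least $2\kappa(2|\dot\tau|^2-C|\dot T|^2)$. Also $|\dot T|^2\le2|w|^2+2|z|^2|\dot\tau|^2$. At small points with $\kappa>0$, the second derivative of $V^*$ is therefore at least $\frac14|w|^2+2\kappa|\dot\tau|^2>0$. Since $\kappa$ is a polynomial on each line, $V^*$ is convex.

Suppose that $V^*$ is affine on a segment. Then $\kappa\le0$ and $w=0$ on that segment. So $X$, and hence $T$, is singular there, which forces $\tau=0$. This contradicts $V^*(T,0)=\frac12|T|^2$. We may thus extend $V^*$ to an element of $\Gamma_{sc}$, and then $V\in\Gamma_{sc}$.

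Since $D=-(\kappa_+)^2$, the pair $(x(\sigma),\sigma)$ is critical for all small $\sigma$ with $|\tau|\le|\det T|$. Suppose that there is a $(k,k)$-equivalence at the origin with $k<d$. By adding variables we may take $k=d-1$. Let $\Psi:(T,\tau,u)\mapsto(X,z,v)$ be its inverse. By (\ref{E2}), near the origin,
\begin{equation}\label{pres}
\Psi(T,\tau,0)=(x(T,\tau),0)\quad\text{if }|\tau|\le|\det T| .
\end{equation}
In particular, $\Psi$ fixes all small points $(T,0,0)$.

Fix a small closed ball $\mathcal B$ of matrices, and $\rho>0$ such that $\mathcal B$ contains the projective space
\[
\mathcal K:=\{\rho(I-2aa^*)\mid|a|=1\}.
\]
For small $\varepsilon>0$ and $(\tau,u)\in\mathbb{S}^{d+k-1}$ put $\gamma_T(\tau,u):=(z,v)(T,\varepsilon\tau,\varepsilon u)$. By the injectivity of $\Psi$, this is nonzero for all $T\in\mathcal B$. After normalization, the family $(\gamma_T)_{T\in\mathcal K}$ is therefore homotopic to a constant family.

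By (\ref{xs}), $x(\cdot)$ is a local diffeomorphism at each point of $\mathcal K\times\{0\}$. So (\ref{pres}) and injectivity show that, near $\mathcal K\times\{0\}\times\{0\}$, we have $v=0$ exactly when $u=0$. Hence the normalization $\beta_T$ of $u\mapsto v(T,0,\varepsilon u)$ is a self-map of $\mathbb{S}^{k-1}$. It is a homotopy equivalence, since the same construction for $\Psi^{-1}$ gives a homotopy inverse.

For $T\in\mathcal K$ and $0\le t\le1$, consider the homotopy
\[
\Big((1-t)\,z(T,\varepsilon\tau,\varepsilon u)+t\,T^*\tau,\ \ v(T,(1-t)\varepsilon\tau,\varepsilon u)\Big).
\]
Its second component is nonzero when $u\ne0$. Its first component is nonzero when $u=0$, by (\ref{xs}) and (\ref{pres}). Thus $(\gamma_T)$ is homotopic to the join of $\beta$ and of the linear family $\alpha_T:=T^*/\rho$. It follows that $w_d(\alpha)+w_d(\beta)=0$. Since $k<d$, we get $w_d(\alpha)=0$.

On the other hand, $w_d(\alpha)$ is the Euler class modulo $2$. It is given by the degree modulo $2$ of the map $\mathcal K\to\mathbb{S}^{d-1}$, $T\mapsto\alpha_Te_1$. This degree is $1$, because exactly one reflection sends $e_1$ to any given unit vector other than $e_1$. This is a contradiction. \eop

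\section{Relations with previous results}

The closest results are Proposition 9 and Corollary 10 of \cite{Z}. They assume that $V\in\Gamma_{sc}$ is twice differentiable with $\nabla^2V\succ0$, and the equivalences of Corollary 10 also require $\det\nabla^2f(\ox)\ne0$. Proposition \ref{ext} replaces all of this by $\Lambda(\ox)=\{\os\}$. For $V\in\Gamma_{sc}$ that condition is automatic, and $\ox$, $\os$ are interior to $\dom f$ and $S^-$. So the open problem in \cite[Sect.~6]{Z} has an affirmative answer.

There is no conflict with \cite[Ex.~7]{Z}. In that example $\ox$ and $\os$ are boundary points, and they are extrema relative to the domains but not on full neighborhoods. One small correction to \cite[Prop.~9 (iii)]{Z} is needed. It asserts that $\ox$ is not a local extremum if $m<n$ and $\os$ is a local minimizer of $D$. By Proposition \ref{ext}, this is true exactly when $D$ is not constant near $\os$. The exception occurs for $n=2$, $q_0(x)=-\frac12|x|^2$, $q(x)=x_1$, $V(y)=\frac12y^2$.

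For $m\ne n$ and nondegenerate critical points, Gao and Wu \cite[Ths.~3, 4]{GW} show that a local minimizer of the function with fewer variables corresponds to a saddle point of the other function. Our results extend this to degenerate and nonsmooth points, with topological submanifolds in place of their affine subspaces. Indeed, suppose that (a) holds and $\ox$ is a local minimizer of $f$. Then $r=n$, so
\[
D(\Phi(x,v))=f(x)-|v|^2,\qquad v\in\R^{m-n}.
\]
Thus $\os$ locally minimizes $D$ on the image of $\{v=0\}$ and strictly maximizes it on the image of $\{x=\ox\}$. The case of a local minimizer of $D$ is symmetric. For special functions $V$, the two dualities are stated without nondegeneracy in \cite{CG,JG}; gaps in those proofs are pointed out in \cite[Sect.~6]{Z}.

When $q$ is the identity, $D$ is Toland's dual \cite{T} of $f$, and the inequalities (\ref{ineq}) are standard in that theory. Zhang \cite[Sect.~3.7]{Zh} recently showed, under suitable hypotheses, that Toland duality preserves the homotopy type of sublevel sets and the Morse critical points. His results are global, hold in Banach spaces, and are not contained in ours. Theorem \ref{main} is local, but it gives one homeomorphism for all levels, and it allows a nonlinear $q$ whose rank drops. Proposition \ref{sharp} shows that such a drop creates a real obstruction.

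For smooth $V$ with $\nabla^2V\succ0$, an equivalence after adding squares follows from the classical Morse lemma with parameters, applied to $\Xi$ in each variable. Several of our tools also have known origins. Proposition \ref{flow} uses Moser's path method \cite{Mo}, and its estimate at $s=0$ is of the type of Nagumo's uniqueness criterion. Lemma \ref{stab} is a standard pseudo-gradient argument. Radial maps like the one that ends the proof of Lemma \ref{split} appear in the nonsmooth Morse and splitting lemmas of \cite{DHK,Lu}.

\section{Conclusions}

-- For every $V\in\Gamma$, a unique multiplier suffices for the double-max duality and, when $m=n$, for the double-min duality, including their strict forms. This settles the open problem of \cite{Z}.

-- After subtracting $m-r$ and $n-r$ squares, $f$ and $D$ differ by a local homeomorphism matching critical pairs exactly when they are locally finite and nearby multipliers are unique. For $m=n$ the number of squares is optimal in every corank, already in the class $\Gamma_{sc}$.

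-- If $f$ and $D$ are locally finite, and $q'(\ox)$ is surjective or $V^*$ is locally strongly convex, then $|m-n|$ squares suffice. The change of variables and its inverse can then be taken H\"older continuous with the optimal exponent $\frac12$.

\end{document}
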